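\documentclass[journal]{IEEEtran}
\usepackage{amsthm,amssymb,amsmath,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}

\newtheorem{theorem}{Theorem}
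\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Nonlinear Scene-Adapted Plug-and-Play Algorithm with Guaranteed Global Convergence and a Sharp Oracle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Teodoro, Bioucas-Dias, and Figueiredo proved that \textit{plug-and-play} (PnP) ADMM with a Gaussian mixture patch denoiser reaches a global minimum of an explicit convex objective. Their theorem requires freezing the mixture weights, which makes the denoiser linear. Later results admit the nonlinear posterior mean, but guarantee only stationarity. We show that linearity can be dropped while keeping global optimality, and with nearly the accuracy of an oracle that knows the component of every patch. Our denoiser estimates the noise by optimally transporting the noisy mixture onto the noise distribution. For every mixture, it is the proximity operator of a convex function, which we identify. On a component with weight $e^{-h}$ and oracle error $\sigma^2r$, its mean squared error is at most $\sigma^2\Gamma(r,h)\le 2\sigma^2(r+\sqrt{rh}+h)$, with no assumption on the covariances. The explicit function $\Gamma$ is optimal among all non-expansive denoisers, at every ratio $h/r$, whereas the best linear denoiser can be worse by an unbounded factor. We also bound the error of the image to which the algorithm converges.
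\end{abstract}

\section{Introduction}
\label{sec:intro}

A \textit{plug-and-play} (PnP) method solves an imaging inverse problem by running a splitting algorithm, typically the \textit{alternating direction method of multipliers} (ADMM), with a denoiser in place of one proximity operator \cite{Venkatakrishnan,Sreehari}. Teodoro, Bioucas-Dias, and Figueiredo \cite{Teodoro} studied a patch denoiser built from a \textit{Gaussian mixture model} (GMM), with the component weights of each patch read from a guide image of the same scene. They obtained three guarantees:
\begin{itemize}
\item[\textbf{(a)}] the iterates converge, for every penalty parameter;
\item[\textbf{(b)}] the limit is a global minimizer of a convex objective;
\item[\textbf{(c)}] that objective is known.
\end{itemize}
They also observed that the \textit{minimum mean squared error} (MMSE) denoiser of a GMM can be expansive, and for that reason kept the weights frozen. The resulting denoiser is linear, so it cannot use its input to choose among components that the guide leaves in doubt.

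Subsequent work has followed three routes. The theory of linear denoisers now covers non-symmetric filters and linear rates \cite{Gavaskar,Sinha}. MMSE denoisers are proximity operators of possibly non-convex functions \cite{Gribonval}; for these and related denoisers, stationarity has been proved under restrictions on the step size or on the denoiser \cite{Xu,Park,Hurault,Pritchard,Pritchard2}, as have recovery bounds under conditioning assumptions \cite{Wolf}, but (b) is lost. Finally, convex regularizers and firmly non-expansive denoisers can be learned \cite{Pesquet,Goujon}, which ensures convergence but does not say how accurate such a denoiser can be. To our knowledge, it has remained unknown whether (a)--(c) are compatible with near-MMSE accuracy for a general GMM.

We show that they are, and determine the exact worst-case loss. Our contributions are as follows.
\begin{itemize}
\item[\textbf{(i)}] We embed the denoiser of \cite{Teodoro} in a family of nonlinear denoisers, built from the same covariances and weights, and prove (a)--(c) for the whole family (Theorem~\ref{th:main} and Corollary~\ref{cor:conv}).
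\item[\textbf{(ii)}] We prove that the family contains a denoiser satisfying an oracle inequality. Its constants do not depend on the patch size, the signal-to-noise ratio, or the relative position of the components (Theorem~\ref{th:main}).
\item[\textbf{(iii)}] We prove that no non-expansive denoiser satisfies a better inequality (Theorem~\ref{th:sharp}), and that linear denoisers fail it by an unbounded factor.
\item[\textbf{(iv)}] For injective observation operators, we bound the error of the limit of the algorithm (Corollary~\ref{cor:error}).
\end{itemize}

Several statistical results are related. Oracle inequalities with an entropy term are classical for exponentially weighted estimators \cite{Leung}, which are not required to be non-expansive. The error of a given convex proximity operator on structured signals is well understood \cite{Donoho,Oymak}, and the behavior of block soft thresholding in \cite{Donoho} suggests our lower bound. Celentano and Montanari \cite{Celentano} showed that convex penalties can fall short of Bayes performance. Optimal transport has been used in denoising to map onto the distribution of the \textit{signal} \cite{Trillos}. We map onto that of the \textit{noise}, which is what allows Caffarelli's contraction theorem \cite{Caffarelli} to be applied to every GMM. Our use of the Monge--Amp\`ere equation is inspired by the transport proofs of Gaussian inequalities in \cite{Talagrand,Cordero}.

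Section~\ref{sec:admm} recalls ADMM, and Section~\ref{sec:prox} the conditions under which a patch denoiser is a proximity operator. Section~\ref{sec:gmm} introduces the new denoiser and states the main results. Section~\ref{sec:app} applies them to data fusion, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Alternating Direction Method of Multipliers}
\label{sec:admm}

\subsection{ADMM and SALSA}
Let $f,g_1,\dots,g_J$ be closed, proper, convex functions, and consider
\begin{equation}
\min_{\bx}\; f(\bx)+\sum_{\ell=1}^J g_\ell(\bH_\ell\bx). \label{eq:problem}
\end{equation}
Let $\bH$ be the matrix obtained by stacking $\bH_1,\dots,\bH_J$, and let $g(\bv)=\sum_\ell g_\ell(\bv_\ell)$. With penalty parameter $\rho>0$, ADMM iterates
\begin{align}
\bx^{(k+1)}&=\argmin_{\bx} f(\bx)+\frac{\rho}{2}\|\bH\bx-\bv^{(k)}-\bu^{(k)}\|^2,\nonumber\\
\bv_\ell^{(k+1)}&=\prox_{g_\ell/\rho}\bigl(\bH_\ell\bx^{(k+1)}-\bu_\ell^{(k)}\bigr),\quad \ell\le J,\label{eq:admm}\\
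\bu^{(k+1)}&=\bu^{(k)}-\bH\bx^{(k+1)}+\bv^{(k+1)},\nonumber
\end{align}
where $\prox_\phi(\by)=\argmin_\bx \frac12\|\bx-\by\|^2+\phi(\bx)$. The case $f=0$ is known as SALSA \cite{Afonso}.

\subsection{Convergence of ADMM}
\begin{theorem}[Eckstein and Bertsekas \cite{Eckstein}]\label{th:admm}
Let $\bH$ have full column rank, and suppose that $\bw\in\partial g(\bH\bx^*)$ and $-\bH^T\bw\in\partial f(\bx^*)$ for some pair $(\bx^*,\bw)$. Then, for every $\rho>0$ and every initialization, $\bx^{(k)}$ converges to a solution of \eqref{eq:problem}.
\end{theorem}

The version quoted in \cite{Teodoro} omits the multiplier $\bw$. We keep the original hypothesis and verify it below.

\subsection{Plug-and-Play ADMM}
PnP-ADMM is \eqref{eq:admm} with a denoiser $D$ substituted for $\prox_{g_J/\rho}$. If $D=\prox_\phi$ for a closed, proper, convex $\phi$, it is ordinary ADMM with $g_J=\rho\phi$.

\section{When is a Patch Denoiser a Proximity Operator?}
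\label{sec:prox}

\subsection{Necessary and Sufficient Conditions}
We write $\psi^*$ for the convex conjugate of $\psi$.

\begin{lemma}[Moreau \cite{Moreau}; see {\cite[Thm.~18.15]{Bauschke}}]\label{lem:moreau}
For a differentiable convex function $\psi:\R^n\to\R$, the following are equivalent: $\nabla\psi$ is non-expansive; $\frac12\|\cdot\|^2-\psi$ is convex; $\phi=\psi^*-\frac12\|\cdot\|^2$ is convex. When they hold, $\nabla\psi=\prox_\phi$.
\end{lemma}

\subsection{Averaging Nonlinear Patch Estimates}
Images have $n$ pixels and patches have $d$ pixels. The binary matrix $\bP_i\in\R^{d\times n}$ extracts patch $i$, for $i=1,\dots,N$. As in \cite{Teodoro}, the stride is one and the boundary is periodic, so $N=n$, $\bP_i\bP_i^T=\bI$, and $\sum_i\bP_i^T\bP_i=d\,\bI$. Patch estimators $q_i:\R^d\to\R^d$ define the denoiser
\begin{equation}
D(\by)=\frac1d\sum_{i=1}^N\bP_i^T q_i(\bP_i\by). \label{eq:D}
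\end{equation}
The next lemma is an instance of Combettes' proximal mixtures \cite{Combettes}; we include the short proof.

\begin{lemma}\label{lem:patch}
Let $q_i=\nabla\psi_i$, where each $\psi_i$ satisfies the conditions of Lemma~\ref{lem:moreau}, and put $\phi_i=\psi_i^*-\frac12\|\cdot\|^2$. Then $D=\prox_\phi$, for the closed, proper, convex function
\begin{equation}
\phi(\bx)=\min\ \frac1d\sum_{i=1}^N\Bigl(\phi_i(\bz_i)+\frac12\|\bz_i-\bP_i\bx\|^2\Bigr), \label{eq:phi}
\end{equation}
where the minimum is over all $(\bz_i)$ with $\frac1d\sum_i\bP_i^T\bz_i=\bx$.
\end{lemma}

\begin{proof}
We have $D=\nabla\psi$, with $\psi(\by)=\frac1d\sum_i\psi_i(\bP_i\by)$. The function
\begin{equation}
\frac12\|\by\|^2-\psi(\by)=\frac1d\sum_i\Bigl(\frac12\|\bP_i\by\|^2-\psi_i(\bP_i\by)\Bigr) \label{eq:env}
\end{equation}
is convex, so Lemma~\ref{lem:moreau} applies with $\phi=\psi^*-\frac12\|\cdot\|^2$. Since the $\psi_i$ are finite, $\psi^*(\bx)$ is the minimum of $\frac1d\sum_i\psi_i^*(\bz_i)$ under the stated constraint \cite[Thm.~16.3]{Rockafellar}. Under that constraint, $\frac1d\sum_i\|\bz_i\|^2-\|\bx\|^2=\frac1d\sum_i\|\bz_i-\bP_i\bx\|^2$, which gives \eqref{eq:phi}.
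\end{proof}

The difficulty is therefore to find patch estimators that satisfy Lemma~\ref{lem:moreau} and still adapt to the mixture component.

\section{GMM-Based Denoising}
\label{sec:gmm}

\subsection{Scene-Adapted Priors with Frozen Weights}
Fix positive semi-definite (p.s.d.) covariances $\bC_1,\dots,\bC_K$, a noise variance $\sigma^2>0$, and, for each patch, a probability vector $(\beta^i_1,\dots,\beta^i_K)$ obtained from the guide image. The denoiser of \cite{Teodoro} is \eqref{eq:D} with $q_i(\by)=\bF_i\by$, that is, $D(\by)=\bW\by$, where
\[
\bF_i=\sum_{j}\beta_j^i\,\bC_j(\bC_j+\sigma^2\bI)^{-1},\qquad
\bW=\frac1d\sum_i\bP_i^T\bF_i\bP_i .
\]
Each $\bF_i$ is symmetric, with eigenvalues in $[0,1)$. We write $S(\bW)$ for the column span of $\bW$.

Our benchmark is an oracle that is told which component generated the patch. On component $j$, it applies the Wiener filter and has mean squared error $\sigma^2r_j$, where
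\[
r_j=\tr\bigl(\bC_j(\bC_j+\sigma^2\bI)^{-1}\bigr)\le\operatorname{rank}\bC_j .
\]
No patch estimator, including the MMSE one, does better on that component.

\subsection{From Frozen Weights to Optimal Transport}
We use the following known facts. The first assertion is from \cite{Brenier}, the Lipschitz bound is from \cite{Caffarelli} (see \cite[Thm.~1]{Chewi} for this form), and \eqref{eq:MA} is from \cite{McCann}.

\begin{theorem}[Brenier, Caffarelli, McCann]\label{th:ot}
Let $p$ be a smooth positive probability density on $\R^d$ with finite second moment, and let $\gamma$ be the density of $\cN(0,\sigma^2\bI)$. There is an almost everywhere unique map $T=\nabla\omega$, with $\omega$ convex, that pushes $p$ forward to $\gamma$. If $\nabla^2\log p\succeq-\sigma^{-2}\bI$, then $T$ can be taken non-expansive on $\R^d$. Moreover, for almost every $\by$,
\begin{equation}
p(\by)=\gamma(T(\by))\det\nabla T(\by). \label{eq:MA}
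\end{equation}
\end{theorem}

Let $p_i=\sum_j\beta_j^i\,\cN(0,\bC_j+\sigma^2\bI)$ be the density that the prior assigns to noisy patch $i$. With $\bx$ drawn from the clean mixture, $p_i(\by)e^{\|\by\|^2/(2\sigma^2)}$ is proportional to
\[
\E\exp\bigl((\langle\bx,\by\rangle-\tfrac12\|\bx\|^2)/\sigma^2\bigr),
\]
which is log-convex in $\by$ by H\"older's inequality. Hence $\nabla^2\log p_i\succeq-\sigma^{-2}\bI$, for every choice of covariances and weights. Let $T_i=\nabla\omega_i$ be the resulting non-expansive map.

We regard $T_i(\by)$ as an estimate of the noise. For $\theta_i\in[0,1]$, define
\begin{equation}
q_i(\by)=(1-\theta_i)\,\bF_i\by+\theta_i\bigl(\by-T_i(\by)\bigr). \label{eq:q}
\end{equation}
This is the gradient of
\begin{equation}
\psi_i(\by)=\frac{1-\theta_i}{2}\,\by^T\bF_i\by+\theta_i\Bigl(\frac12\|\by\|^2-\omega_i(\by)\Bigr). \label{eq:psi}
\end{equation}
The choice $\theta_i=0$ is the denoiser of \cite{Teodoro}; we call $\theta_i=1$ the \textit{transport denoiser}. Under the prior of patch $i$, the mean squared error of \eqref{eq:q} is a convex quadratic in $\theta_i$; let $\theta_i^\star$ be its smallest minimizer in $[0,1]$. Under that prior, this choice is never worse than the frozen filter. If the guide puts all the weight on one component, $\bF_i\by$ is the posterior mean and $\theta_i^\star=0$.

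When $\bC_j=c_j\bI$, which includes the univariate example used in \cite{Teodoro} to exhibit an expansive MMSE denoiser, the transport map has a closed form:
\[
T_i(\by)=\frac{\sigma\by}{\|\by\|}\,\Phi_d^{-1}\Biggl(\sum_j\beta_j^i\,\Phi_d\biggl(\frac{\|\by\|}{\sqrt{c_j+\sigma^2}}\biggr)\Biggr).
\]
Here $\Phi_d$ is the distribution function of the norm of a standard Gaussian vector in $\R^d$. In general, $\omega_i$ solves a Kantorovich dual problem, which is convex and involves neither the observation operator nor the iterates.

\subsection{Analysis of the Denoiser}
For $\lambda>1$, put
\begin{align}
c(\lambda)&=\max_{t>0}\,\bigl\{1+t-\lambda(t-1-\log t)\bigr\}\nonumber\\
&=1+\lambda\log\frac{\lambda}{\lambda-1}, \label{eq:c}
\end{align}
and, for $r,h\ge0$, define
\begin{equation}
\Gamma(r,h)=\inf_{\lambda>1}\ \bigl\{c(\lambda)\,r+2\lambda h\bigr\}. \label{eq:Gamma}
\end{equation}
Since $c(\lambda)\ge2$ and $c(\lambda)\to2$ as $\lambda\to\infty$, we have $\Gamma(r,0)=2r$; also, $\Gamma(0,h)=2h$. For $r,h>0$,
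\begin{equation}
\Gamma(r,h)=r(1+t),\quad t-1-\log t=\frac{2h}{r},\quad t>1. \label{eq:Gammat}
\end{equation}
Indeed, \eqref{eq:c} shows that every term in \eqref{eq:Gamma} is at least $r(1+t)$, with equality at $\lambda=t/(t-1)$. With $s=\sqrt{h/r}$, the inequality $1+2s+2s^2\le e^{2s}$ gives $t\le1+2s+2s^2$. Consequently,
\[
2(r+h)\le\Gamma(r,h)\le2\bigl(r+\sqrt{rh}+h\bigr)\le3(r+h).
\]

The key estimate, proved in Appendix~A, says that a single transport map is accurate on all the components at once.

\begin{lemma}\label{lem:key}
Suppose that $\beta_j^i>0$. Let $\by=\bx+\bn$, with independent $\bx\sim\cN(0,\bC_j)$ and $\bn\sim\cN(0,\sigma^2\bI)$. Then
\[
\E\|\by-T_i(\by)-\bx\|^2\le\sigma^2\,\Gamma\bigl(r_j,\log(1/\beta_j^i)\bigr).
\]
\end{lemma}

To pass to whole images, consider a random image $\bx\in\R^n$ such that
\begin{equation}
\bP_i\bx\sim\sum_j\pi_j^i\,\cN(0,\bC_j),\qquad i=1,\dots,N. \label{eq:model}
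\end{equation}
All distributions are conditional on the guide. Nothing is assumed about the dependence between patches. The true weights $\pi_j^i$ may differ from the weights $\beta_j^i$ used by the denoiser, provided that $\beta_j^i>0$ whenever $\pi_j^i>0$. Put
\begin{equation}
r=\frac1d\sum_{i,j}\pi_j^i\,r_j,\qquad h=\frac1d\sum_{i,j}\pi_j^i\log\frac1{\beta_j^i}. \label{eq:rh}
\end{equation}
When $\pi=\beta$, we have $r=\tr\bW$, and $h$ measures the entropy that the guide leaves in the component labels. Our main theorem is proved in Appendix~B.

\begin{theorem}\label{th:main}
For arbitrary covariances, weights, $\sigma>0$, and $\theta_1,\dots,\theta_N\in[0,1]$, let $D$ be given by \eqref{eq:D} and \eqref{eq:q}. Then:
\begin{itemize}
\item[\textbf{(i)}] $D=\prox_\phi$, where $\phi$ is the closed, proper, convex function given by \eqref{eq:phi} and \eqref{eq:psi}.
\item[\textbf{(ii)}] The domain of $\phi$ is $S(\bW)$, $\phi$ is strictly convex on it, and $\phi(\bx)/\|\bx\|\to\infty$ as $\|\bx\|\to\infty$.
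\item[\textbf{(iii)}] Let $\bx$ satisfy \eqref{eq:model}, and let $\bn\sim\cN(0,\sigma^2\bI)$ be independent of it. Suppose either that every $\theta_i=1$, or that $\pi=\beta$ and every $\theta_i=\theta_i^\star$. Then
\begin{equation}
\E\|D(\bx+\bn)-\bx\|^2\le\sigma^2\,\Gamma(r,h). \label{eq:oracle}
\end{equation}
If $\pi=\beta$, both choices also satisfy
\begin{equation}
2\,\E\tr\nabla D(\bx+\bn)\le\Gamma(r,h). \label{eq:df}
\end{equation}
\end{itemize}
\end{theorem}

If every $\theta_i=0$, then $\phi(\bx)=\frac12\bx^T(\bW^\dagger-\bI)\bx$ on $S(\bW)$, which is the regularizer found in \cite{Teodoro}.

\subsection{Sharpness and Comparison with Linear Denoisers}
The function $\Gamma$ cannot be lowered at any ratio $h/r$. This is so even with two components, and even if the denoiser is only required to be non-expansive. The proof is in Appendix~C.

\begin{theorem}\label{th:sharp}
Fix $b>0$. For $d\ge2$, put $\epsilon=e^{-bd}$ and let $\bx\in\R^d$ follow the GMM with weights $(1-\epsilon,\epsilon)$ and covariances $0$ and $(d^2-1)\sigma^2\bI$. Let $\sigma^2r$ be its oracle error, $h$ the entropy of its weights, and $\bn\sim\cN(0,\sigma^2\bI)$ independent noise. As $d\to\infty$, we have $h/r\to b$, the MMSE is $(1+o(1))\sigma^2r$, and
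\[
\inf_{q\ \textnormal{non-expansive}}\ \frac{\E\|q(\bx+\bn)-\bx\|^2}{\sigma^2\,\Gamma(r,h)}\longrightarrow1 .
\]
\end{theorem}

These priors are shift-invariant, so they are instances of \eqref{eq:model} with $n=d$ and $\pi=\beta$. Hence \eqref{eq:oracle} is itself sharp. Taking $b$ small shows that a factor of $2$ over the MMSE is unavoidable, even when the entropy is negligible.

Linear denoisers satisfy no inequality of this type. Let the pixels of $\bx$ be independent, each equal to $0$ with probability $1-\epsilon$ and drawn from $\cN(0,c)$ otherwise. Then \eqref{eq:model} holds with $K=2^d$. Taking $\beta=\pi$ gives $r\le n\epsilon$ and $h=nh_2(\epsilon)$, where $h_2$ is the binary entropy in nats. By \eqref{eq:oracle}, the error of $D$ is at most
\[
3n\sigma^2\bigl(\epsilon+h_2(\epsilon)\bigr)\qquad\text{for every }c.
\]
Since $\bx$ has covariance $\epsilon c\,\bI$, the best affine denoiser has error $n\sigma^2\epsilon c/(\epsilon c+\sigma^2)$, which tends to $n\sigma^2$ as $c\to\infty$. The ratio of the two errors is thus unbounded as $\epsilon\to0$.

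Similarly, consider one patch with $K=d$ equally likely components, each of variance $c$ along a different coordinate axis. As $c\to\infty$, the best affine error tends to $K\sigma^2$, whereas Lemma~\ref{lem:key} gives $\sigma^2\Gamma(1,\log K)$, which is asymptotic to $2\sigma^2\log K$.

\subsection{Convergence Proof}
Below, $\ri$ denotes the relative interior.

\begin{corollary}\label{cor:conv}
Let $D$ and $\phi$ be as in Theorem~\ref{th:main}, and let $\bH$ have full column rank. Suppose that some $\bx\in\ri\dom f$ satisfies $\bH_\ell\bx\in\ri\dom g_\ell$ for $\ell<J$, and $\bH_J\bx\in S(\bW)$. Then, for every $\rho>0$ and every initialization, the sequence $\bx^{(k)}$ of PnP-ADMM converges to a global minimizer of
\begin{equation}
f(\bx)+\sum_{\ell<J}g_\ell(\bH_\ell\bx)+\rho\,\phi(\bH_J\bx), \label{eq:obj}
\end{equation}
provided that one exists. If $\bH_J$ has full column rank, there is exactly one minimizer.
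\end{corollary}

\begin{proof}
By Theorem~\ref{th:main}(i), the algorithm is ADMM with $g_J=\rho\phi$, and by (ii), $\ri\dom g_J=S(\bW)$. The subdifferential sum and chain rules \cite[Thms.~23.8, 23.9]{Rockafellar} therefore supply a multiplier at any minimizer, and Theorem~\ref{th:admm} applies. If $\bH_J$ has full column rank, the last term of \eqref{eq:obj} grows superlinearly and is strictly convex on its domain. The other terms are convex and have affine minorants, so a minimizer exists and is unique.
\end{proof}

\section{Application to Data Fusion}
\label{sec:app}

\subsection{Formulation}
The two problems treated in \cite{Teodoro}, hyperspectral sharpening and deblurring from a blurred/noisy pair, have finite quadratic data terms and $\bH_J=\bI$. The qualification condition of Corollary~\ref{cor:conv} then holds at $\bx=0$. Both algorithms of \cite{Teodoro} therefore converge to a unique global minimizer when $\bW$ is replaced by $D$. (For hyperspectral data, $D$ acts on each coefficient image, and the regularizer is a sum of copies of $\phi$.)

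\subsection{Accuracy of the Limit}
After whitening the noise, either problem has the form $\by=\bA\bx+\bn$, with $\bn\sim\cN(0,\bI)$. When $\bA$ is injective, the oracle inequality carries over to the reconstruction. The proof is in Appendix~D.

\begin{corollary}\label{cor:error}
Let $\bx$ satisfy \eqref{eq:model} with $\pi=\beta$, and let $\bn$ be independent of $\bx$. Suppose that $\mu\bI\preceq\bA^T\bA\preceq\rho\bI$, with $\mu>0$, and put $\kappa=\rho/\mu$. Build $D$ with $\sigma^2=1/\rho$ and either choice of $\theta$ in Theorem~\ref{th:main}(iii). Then the limit $\hat\bx$ of PnP-ADMM, with data term $\frac12\|\bA\cdot-\by\|^2$ and $\bH_J=\bI$, satisfies
\[
\E\|\bA(\hat\bx-\bx)\|^2\le(1+\kappa)\,\Gamma(r,h).
\]
\end{corollary}

For an image pair with blur $\bB$, and noise variances $\sigma_b^2$ in the blurred image and $\sigma_n^2$ in the sharp one, we may take $\mu=\sigma_n^{-2}$ and $\kappa=1+\|\bB\|^2\sigma_n^2/\sigma_b^2$. The error bound requires the guide to be independent of the measurement noise. Unlike Corollary~\ref{cor:conv}, it does not cover weights computed from the noisy image that also enters the data term.

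With any fixed linear denoiser and initialization, the limit of PnP-ADMM is affine in $\by$. For the sparse image above, and with $\bG=\bA^T\bA$, every affine estimator satisfies
\[
\E\|\bA(\hat\bx-\bx)\|^2\ge\tr\bigl(\bG(\bG+(\epsilon c)^{-1}\bI)^{-1}\bigr),
\]
which tends to $n$ as $c\to\infty$. Corollary~\ref{cor:error} gives $3(1+\kappa)n(\epsilon+h_2(\epsilon))$. The unbounded gain over linear denoisers thus persists in the reconstructed image.

\section{Conclusion}
\label{sec:conclusion}

The guarantees of \cite{Teodoro} do not require a linear denoiser. Every scene-adapted GMM admits a convex regularizer whose proximity operator adapts to the component of each patch, and whose worst-case error is the smallest possible for a non-expansive map.

These results concern convergence and accuracy, not computational cost. Outside special cases, such as isotropic components, we have no closed form for the transport maps, and we do not claim an algorithm for them that is polynomial in the patch size. Finding one, and extending Corollary~\ref{cor:error} to non-injective operators, are left for future work.

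\section*{Appendix A: Proof of Lemma~\ref{lem:key}}

\begin{proof}
By rescaling, assume that $\sigma=1$. Write $T=T_i$, $\bS=\bC_j+\bI$, and $h=\log(1/\beta_j^i)$, so that $\by\sim\cN(0,\bS)$. Since $T$ is the non-expansive gradient of a convex function, $\nabla T$ exists almost everywhere and is symmetric, with eigenvalues in $[0,1]$. By \eqref{eq:MA}, it is almost everywhere positive definite. Put
\[
\bM=\E\,\nabla T(\by)\succ0,\qquad Q=\E\|T(\by)\|^2 .
\]

\textit{Step 1: integration by parts.} Gaussian integration by parts \cite{Stein} is valid for Lipschitz maps. Applied to $\bn$, given $\bx$, it yields $\E\langle\bn,T(\by)\rangle=\tr\bM$. The error to be bounded is therefore
\begin{equation}
R=\E\|\bn-T(\by)\|^2=d-2\tr\bM+Q. \label{eq:A1}
\end{equation}
Applied to $\by$, it yields $\E[T(\by)\by^T]=\bM\bS$. Expanding $\E\|T(\by)-\bM\by\|^2\ge0$, we obtain
\begin{equation}
Q\ge\tr(\bM\bS\bM). \label{eq:A2}
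\end{equation}

\textit{Step 2: the Monge--Amp\`ere equation.} The density $p_i$ is at least $e^{-h}$ times that of $\cN(0,\bS)$. Taking logarithms in \eqref{eq:MA} gives, almost everywhere,
\begin{multline*}
-2h-\by^T\bS^{-1}\by-\log\det\bS\\
\le-\|T(\by)\|^2+2\log\det\nabla T(\by).
\end{multline*}
In particular, the non-positive variable $\log\det\nabla T(\by)$ is integrable. Taking expectations and using the concavity of $\log\det$,
\begin{equation}
2h\ge Q-d-\log\det\bS-2\log\det\bM. \label{eq:A3}
\end{equation}

\textit{Step 3: reduction to scalars.} Fix $\lambda>1$. We subtract $\lambda$ times \eqref{eq:A3} from \eqref{eq:A1}. The coefficient of $Q$ is then negative, so \eqref{eq:A2} gives
\begin{multline*}
R-2\lambda h\le(1+\lambda)d-2\tr\bM-(\lambda-1)\tr(\bM\bS\bM)\\
+\lambda\log\det\bS+2\lambda\log\det\bM .
\end{multline*}
Work in an orthonormal basis where $\bS=\operatorname{diag}(s_1,\dots,s_d)$, with $s_l\ge1$. Then $\tr(\bM\bS\bM)\ge\sum_ls_lM_{ll}^2$, and Hadamard's inequality gives $\det\bM\le\prod_lM_{ll}$. With $a_l=s_l^{-1/2}\in(0,1]$ and $u_l=s_l^{1/2}M_{ll}>0$, it follows that
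\[
R-2\lambda h\le\sum_{l=1}^d\chi(a_l,u_l),
\]
where
\[
\chi(a,u)=1-2au+u^2-\lambda\,(u^2-1-2\log u).
\]

\textit{Step 4: the scalar bound.} Since $\log u\le u-1$, we have $u^2-1-2\log u\ge(u-1)^2$, and hence $\chi(1,u)\le0$. By \eqref{eq:c}, $\chi(0,u)\le c(\lambda)$. As $\chi$ is affine in $a$,
\[
\chi(a,u)\le(1-a)\,c(\lambda)\le(1-a^2)\,c(\lambda),\qquad 0\le a\le1.
\]
Finally, $\sum_l(1-a_l^2)=\tr(\bI-\bS^{-1})=r_j$. Thus $R\le c(\lambda)r_j+2\lambda h$ for every $\lambda>1$, which is the claim.
\end{proof}

\section*{Appendix B: Proof of Theorem~\ref{th:main}}

\begin{proof}
We begin with claim (i). The function $\omega_i$ is convex with a non-expansive gradient, so $\frac12\|\cdot\|^2-\omega_i$ is convex by Lemma~\ref{lem:moreau}. Hence $\psi_i$ is convex, and so is
\begin{equation}
\frac12\|\by\|^2-\psi_i(\by)=\frac{1-\theta_i}{2}\by^T(\bI-\bF_i)\by+\theta_i\,\omega_i(\by). \label{eq:B1}
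\end{equation}
Lemma~\ref{lem:patch} now gives (i), with $\phi=\psi^*-\frac12\|\cdot\|^2$ and $\psi=\frac1d\sum_i\psi_i\circ\bP_i$.

For claim (ii), we treat the three properties in turn.

\textit{Domain.} For a differentiable convex function $\zeta$ on a Euclidean space, the recession function is the support function of $\dom\zeta^*$ \cite[Thm.~13.3]{Rockafellar}. The range of $\nabla\zeta$ is dense in that domain, so the recession function equals $\zeta^\infty(\bv)=\sup_\by\langle\bv,\nabla\zeta(\by)\rangle$.

Take $\zeta=\frac12\|\cdot\|^2-\omega_i$ and $V=\ker\bF_i$, which is the intersection of the kernels of those $\bC_j$ with $\beta_j^i>0$. The density $p_i$ is the product of $\cN(0,\sigma^2\bI)$ on $V$ and a mixture on $V^\perp$. By uniqueness in Theorem~\ref{th:ot}, $T_i$ preserves the component in $V$. Thus $\zeta^\infty(\bv)=0$ for $\bv\in V$.

Now let $\bv\notin V$ and $\by\sim p_i$. Then $\langle\bv,\by\rangle$ has a Gaussian component of variance larger than $\sigma^2\|\bv\|^2$, whereas $\langle\bv,T_i(\by)\rangle\sim\cN(0,\sigma^2\|\bv\|^2)$. Comparing upper tails shows that their difference is not bounded above, so $\zeta^\infty(\bv)=+\infty$.

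The quadratic $\frac12\by^T\bF_i\by$ has the same recession function, and therefore so does $\psi_i$. It follows that $\psi^\infty(\bv)=\frac1d\sum_i\psi_i^\infty(\bP_i\bv)$ vanishes when $\bF_i\bP_i\bv=0$ for all $i$, that is, on $\ker\bW$, and is infinite elsewhere. The convex set $\dom\phi=\dom\psi^*$ is thus dense in the subspace $S(\bW)$, and so equals it.

\textit{Growth.} Let $E=\frac12\|\cdot\|^2-\psi$. The range of $T_i$ is dense, since $\gamma$ has full support. Hence $\omega_i^*$ is finite everywhere, and $\omega_i$ grows superlinearly. Since $\bI-\bF_i\succ0$, the function \eqref{eq:B1} also grows superlinearly, and by \eqref{eq:env} so does $E$. The inequality $\psi^*(\bx)\ge\|\bx\|^2-\psi(\bx)$ gives $\phi\ge E$.

\textit{Strict convexity.} The eigenvalues of $\nabla T_i$ lie in $[0,1]$, so the smallest is at least $\det\nabla T_i$. By \eqref{eq:MA}, this determinant agrees almost everywhere with a positive continuous function. As $T_i$ is Lipschitz, $\omega_i$ is strongly convex on every ball. By \eqref{eq:B1} and \eqref{eq:env}, $E$ is strictly convex, so the map $\nabla E(\by)=\by-D(\by)$ is injective.

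Suppose that $\phi$ is affine on a segment $[\bx,\bx']\subset S(\bW)$. It has a subgradient $\bw$ at the midpoint, because its domain is a subspace, and $\bw$ is then a subgradient at both endpoints. Hence $\nabla E(\bx+\bw)=\bw=\nabla E(\bx'+\bw)$, which forces $\bx=\bx'$.

It remains to prove claim (iii). Write $\bx_i=\bP_i\bx$, $\bn_i=\bP_i\bn$, and $\by_i=\bx_i+\bn_i$. Fix $\lambda>1$, and put
\[
B_i=\sum_j\pi_j^i\Bigl(c(\lambda)\,r_j+2\lambda\log\frac1{\beta_j^i}\Bigr),
\]
so that $\frac1d\sum_iB_i=c(\lambda)r+2\lambda h$. Averaging Lemma~\ref{lem:key} over the components gives
\begin{equation}
\E\|\by_i-T_i(\by_i)-\bx_i\|^2\le\sigma^2B_i . \label{eq:B2}
\end{equation}
Therefore $\E\|q_i(\by_i)-\bx_i\|^2\le\sigma^2B_i$ for $\theta_i=1$, and also for $\theta_i=\theta_i^\star$ when $\pi=\beta$. Each pixel of $D(\bx+\bn)-\bx$ is the average of $d$ entries of the patch errors, so
\[
\|D(\bx+\bn)-\bx\|^2\le\frac1d\sum_i\|q_i(\by_i)-\bx_i\|^2 .
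\]
Taking expectations, and then the infimum over $\lambda$, gives \eqref{eq:oracle}.

If $\pi=\beta$, then $T_i(\by_i)\sim\cN(0,\sigma^2\bI)$. Integration by parts shows that the left side of \eqref{eq:B2} equals $2\sigma^2\,\E\tr(\bI-\nabla T_i(\by_i))$. Moreover, $2\tr\bF_i\le B_i$, because $c(\lambda)\ge2$. Hence $2\,\E\tr\nabla q_i(\by_i)\le B_i$ for every $\theta_i\in[0,1]$. Since $\tr\nabla D(\bx+\bn)=\frac1d\sum_i\tr\nabla q_i(\by_i)$ almost surely, \eqref{eq:df} follows.
\end{proof}

\section*{Appendix C: Proof of Theorem~\ref{th:sharp}}

\begin{proof}
Assume that $\sigma=1$, and put $a=1-d^{-2}$. Under the second component, $\by=\bx+\bn\sim\cN(0,d^2\bI)$, and $\bx$ given $\by$ is $\cN(a\by,a\bI)$. Thus $r=\epsilon ad$, while $h=\epsilon(bd+O(1))$. It follows that $h/r\to b$ and, by \eqref{eq:Gammat},
\begin{equation}
\Gamma(r,h)=(1+t+o(1))\,\epsilon d, \label{eq:C1}
\end{equation}
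where $t>1$ solves $t-1-\log t=2b$.

Consider the estimator that returns $a\by$ if $\|\by\|>d$, and $0$ otherwise. Its error exceeds $r$ by at most
\[
\E\bigl[\|\bn\|^2\,\mathbf{1}_{\|\bn\|>d}\bigr]+\epsilon d^2\,\mathbb{P}(\|\bn\|\le1)=o(\epsilon d).
\]
The MMSE is at least $r$, so it equals $(1+o(1))r$.

By Lemma~\ref{lem:key}, the infimum in the statement is at most $1$. For the converse, fix $1<v<\sqrt t$ and $0<\eta<1$, and put $s_0=v\sqrt d$. Given a non-expansive $q$, define
\[
m(s)=\bigl(\E\|q(s\bu)\|^2\bigr)^{1/2},
\]
where $\bu$ is uniform on the unit sphere. By Minkowski's inequality, $m$ is $1$-Lipschitz. All the asymptotic estimates below are uniform in $q$.

\textit{Case 1: $m(s_0)\ge1+\eta\sqrt d$.} Then $m\ge\eta\sqrt d$ on $[s_0,s_0+1]$, so the first component contributes at least
\[
(1-\epsilon)\,\eta^2d\;\mathbb{P}(s_0\le\|\bn\|\le s_0+1)
\]
to the error. Stirling's formula, applied to the density of $\|\bn\|$, shows that this probability is
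\[
\exp\Bigl(-\frac d2\,(v^2-1-\log v^2)+o(d)\Bigr).
\]
Since $v^2-1-\log v^2<2b$, its ratio to $\epsilon$ tends to infinity. The error therefore exceeds $(1+t)\epsilon d$ for large $d$.

\textit{Case 2: $m(s_0)<1+\eta\sqrt d$.} Conditionally on the second component, the error is $ad+\E\|q(\by)-a\by\|^2$, and $\|\by\|\in[s_0,2d^{3/2}]$ with probability tending to $1$. For $s$ in this interval,
\begin{align*}
\bigl(\E\|q(s\bu)-as\bu\|^2\bigr)^{1/2}&\ge as-m(s)\\
&\ge s_0-s/d^2-m(s_0)\\
&\ge(v-\eta)\sqrt d-3 .
\end{align*}
The total error is thus at least $(1+(v-\eta)^2-o(1))\,\epsilon d$.

This last bound holds in both cases. Letting $d\to\infty$, and then $v\uparrow\sqrt t$ and $\eta\downarrow0$, the result follows from \eqref{eq:C1}.
\end{proof}

\section*{Appendix D: Proof of Corollary~\ref{cor:error}}

\begin{proof}
Let $\bG=\bA^T\bA$ and $\be=\hat\bx-\bx$. By Corollary~\ref{cor:conv}, $\hat\bx$ minimizes $\frac12\|\bA\cdot-\by\|^2+\rho\phi$, so
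\[
\bA^T\bn-\bG\be\in\rho\,\partial\phi(\hat\bx).
\]
We compare $\hat\bx$ with the solution of an auxiliary denoising problem. Let $\bw\sim\cN(0,\rho\bI-\bG)$ be independent of $(\bx,\bn)$, and put $\bz=(\bA^T\bn+\bw)/\rho$. Then $\bz\sim\cN(0,\sigma^2\bI)$ is independent of $\bx$. With $\be'=D(\bx+\bz)-\bx$,
\[
\bA^T\bn+\bw-\rho\be'\in\rho\,\partial\phi(\bx+\be').
\]
Monotonicity of $\partial\phi$ gives
\[
\be^T\bG\be+\rho\|\be'\|^2\le\langle(\bG+\rho\bI)\be',\be\rangle+\langle\bw,\be'-\be\rangle .
\]
The first term on the right is at most
\[
\tfrac12\be^T\bG\be+\tfrac12\bigl\langle\be',(\bG+2\rho\bI+\rho^2\bG^{-1})\be'\bigr\rangle,
\]
and $\bG+\rho^2\bG^{-1}\preceq\rho(\kappa+\kappa^{-1})\bI$. Therefore,
\begin{equation}
\be^T\bG\be\le\rho(\kappa+\kappa^{-1})\|\be'\|^2+2\langle\bw,\be'-\be\rangle . \label{eq:D1}
\end{equation}
As $\bG\succ0$, this shows in particular that $\be$ is square-integrable. It is independent of $\bw$, so $\E\langle\bw,\be\rangle=0$.

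Gaussian conditioning gives $\E[\bw\mid\bx,\bz]=(\rho\bI-\bG)\bz$. Integrating by parts, and using the fact that $\nabla D$ is p.s.d.,
\begin{align*}
\E\langle\bw,\be'\rangle&=\sigma^2\tr\bigl((\rho\bI-\bG)\,\E\nabla D(\bx+\bz)\bigr)\\
&\le(1-\kappa^{-1})\,\E\tr\nabla D(\bx+\bz).
\end{align*}
Taking expectations in \eqref{eq:D1} and applying \eqref{eq:oracle} and \eqref{eq:df}, we obtain
\[
\E\|\bA\be\|^2\le(\kappa+\kappa^{-1})\,\Gamma(r,h)+(1-\kappa^{-1})\,\Gamma(r,h),
\]
which is the claimed bound.
\end{proof}

\end{document}
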